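# COMPETITIVE UPDATES FOR MAP CONFIGURATIONS AND THE ROLE OF BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive inference algorithms maintain a maximum *a posteriori* (MAP) configuration in time roughly proportional to the number of variables they rewrite. That number depends on which optimal configurations they chose earlier, and it can be far larger than necessary. We compare it with the number of changes needed in hindsight, for factor updates on a fixed graph that are chosen independently of the algorithm's random bits. For chains with $n$ variables and $d$ states, including hidden Markov models, we give an efficient randomized algorithm with competitive ratio $O(\log^2 n\log d)$. For general chain factors and $\log^2 n\le d\le n$, this is optimal up to a factor $O((\log\log n)^2)$. On complete binary trees, in contrast, every algorithm has ratio $\Omega(n^{1-\varepsilon})$, with $d$ depending only on $\varepsilon$. The parameter behind this difference is the bandwidth $b$ of the graph. If running time is unrestricted, every graph admits ratio $O(b\log^2 n\log nd)$. Up to polylogarithmic factors, every graph requires ratio $b^{1/3}$ when $d\ge128$, and every bounded-degree graph requires $b^{1-\varepsilon}$ when $d$ is a large enough polynomial in $b$.

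***Index Terms***— MAP configuration, model updates, competitive analysis, bandwidth, hidden Markov models

## 1. INTRODUCTION

In computational mutagenesis and related tasks, one edits a graphical model many times and asks for a MAP configuration after each edit. An algorithm that keeps this configuration in memory must write it down once and then overwrite each variable that changes. The smallest number of writes with which the sequence of edits can be served is therefore a lower bound on its running time. It is natural to ask whether an algorithm that does not know the future edits can approach this bound.

Acar, Ihler, Mettu and Sümer [1] showed that a cluster tree can carry out an update that changes $m$ variables with only logarithmic overhead per change; the method is developed further in [2]. Their $m$, however, is measured from the algorithm's own previous answer. When several configurations are optimal, or nearly optimal answers are acceptable, a poor choice now can force many changes later. Even on a binary chain, every deterministic rule for breaking ties can make $\Omega(n)$ times more changes than necessary (Sec. 2).

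Comparisons with the best sequence in hindsight have been studied for matroid bases [3], packing and covering constraints [4], and vertex coloring [5, 6]. These results do not cover general factors. Our problem is a metrical task system [7] with $d^n$ states, for which the general theorem of Bubeck, Cohen, Lee and Lee [8] gives ratio $O(n^2\log^2 d)$. We know of no earlier subpolynomial bound for general chain models.

In this paper we determine which graphs admit a polylogarithmic ratio. For chains we achieve ratio $O(\log^2n\log d)$, with $O(d^3\log n)$ time per update beyond the work covered by that ratio (Theorem 1). For $\log^2n\le d\le n$ the ratio is nearly optimal (Theorem 5). The usual passage from chains to trees is impossible: on a binary tree, $O(n)$ updates that can be served with $O(n)$ writes can force any online algorithm to make $\Omega(n^{2-\varepsilon})$ (Theorem 3). For each fixed $d\ge128$, *a class of graphs admits a polylogarithmic ratio if and only if it has polylogarithmic bandwidth* (Theorems 2 and 4). For bounded degree and large enough polynomial $d$, the upper and lower bounds nearly match on every individual graph. The upper bound for general graphs concerns the number of changes and carries no running-time guarantee.

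Our algorithms build on the recursive combination of online algorithms in [8, 9, 10], on perturbed leaders [11], and on the resampling rule of [12]. The lower bound for chains adapts a construction of Bubeck, Coester and Rabani [13]. The other two lower bounds store an error-correcting code in a dense part of the graph.

## 2. BACKGROUND

Let $G$ be a graph with at least one edge on $n$ variables, each taking $d\ge2$ values. A *model* on $G$ is an energy function $E(x)$ that is a sum of real-valued factors, each depending on a clique of $G$. Its MAP configurations are the minimizers of $E$. A *chain* is a model on a path. An *update* replaces one factor.

The input is a sequence of models $E_1,\dots,E_T$, each obtained from the last by an update. The sequence is fixed in advance and revealed one model at a time. After seeing $E_t$, an online algorithm outputs a configuration $x^t$. Writing $\|x-y\|$ for Hamming distance, we define

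$$
\operatorname{cost}(x)=n+\sum_{t=2}^T\|x^t-x^{t-1}\|+\lambda\sum_{t=1}^T\bigl(E_t(x^t)-\min E_t\bigr). \tag{1}
$$

Here $\lambda\in(0,\infty]$ and $\infty\cdot0=0$. The main case is $\lambda=\infty$, where every answer must be a MAP configuration and (1) counts writes. Finite $\lambda$ permits suboptimal answers at a price, which makes the question meaningful without exact ties.

Let $\mathrm{OPT}$ be the minimum of (1) over all sequences of answers. The *competitive ratio* $\rho(G,d)$ is the infimum of those $\rho$ for which some randomized online algorithm has expected cost at most $\rho\cdot\mathrm{OPT}$ on every input. All our bounds on $\rho$ hold for every $\lambda$.

The *bandwidth* $b$ of $G$ is the least integer such that the vertices can be ordered with the ends of each edge at most $b$ positions apart. The *local density* is

$$
\beta=\max_{v,\;R\ge1}\frac{|\{u:\operatorname{dist}(u,v)\le R\}|-1}{R}.
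$$

Clearly $\beta\le2b$. A theorem of Feige [14] implies the converse bound $b=O(\beta\log^4n)$.

Randomization is necessary, by an argument of Manasse, McGeoch and Sleator [15]. Take $\lambda=\infty$ and a binary chain whose MAP configurations are $1^i0^{n-i}$ for $1\le i<n$. Repeatedly forbid the current answer of a deterministic algorithm, and then allow it again. Keep $n-2$ offline players on the other configurations. After each repetition, a player on the algorithm's new configuration moves to its old one. Together the players move no more than the algorithm, so its ratio is at least $n-2$.

## 3. COMPETITIVELY UPDATING MAP CONFIGURATIONS

Both algorithms use a cluster tree in which each cluster learns which choices have kept the variables below it stable.

### 3.1. Shifted Cluster Trees

Cut a bandwidth ordering into $N=\lceil n/b\rceil$ consecutive *blocks* of $b$ variables, the last possibly smaller. Each factor lies within two consecutive blocks. Put $h=\lceil\log_2N\rceil+1$, so that $2^h<4N$. Choose $s$ uniformly from $\{0,\dots,2^{h-1}-1\}$ and place the blocks at positions $s+1,\dots,s+N$. Fill the other positions of $[0,2^h]$ with dummy blocks, fixing the values at $0$ and $2^h$. If $x_i$ is the value at position $i$, the energy has the form $\sum_i\psi_i(x_i,x_{i+1})$.

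A *cluster* of level $j\in\{0,\dots,h\}$ is an interval $C=[k2^j,(k+1)2^j]$ in $[0,2^h]$. Its endpoints form its *boundary*. For $j\ge1$, its *midpoint* splits it into children $C'$ and $C''$. As in [1], the cluster function $\varphi_C(\alpha)$ is the minimum energy within $C$ given boundary values $\alpha=(\alpha',\alpha'')$. At level 0 it is the corresponding $\psi_i$, and otherwise

$$
\varphi_C(\alpha)=\min_a\ \bigl[\varphi_{C'}(\alpha',a)+\varphi_{C''}(a,\alpha'')\bigr].
$$

Define the *gap* of a midpoint value $a$ by

$$
\gamma_C(\alpha,a)=\lambda\bigl[\varphi_{C'}(\alpha',a)+\varphi_{C''}(a,\alpha'')-\varphi_C(\alpha)\bigr]\in[0,\infty].
$$

Some value always has gap zero. By telescoping, the gaps of a configuration $x$ over all clusters sum to $\lambda(E(x)-\min E)$.

The shift is used only through the following fact. A block is an endpoint or midpoint of a level-$j$ cluster only if its position is divisible by $2^{j-1}$. For a given real block and $1\le j\le h$, this has probability $2^{1-j}$, and at most two clusters of that level are involved.

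### 3.2. Updating Chains

**Theorem 1.** *There is a randomized algorithm for chains with expected cost $O(\log^2n\log d)\cdot\mathrm{OPT}$. For $\lambda=\infty$ and unit-cost real arithmetic, it explicitly maintains a MAP configuration in expected total time*
$$O\bigl(d^3(n+T\log n)+\log^2n\log d\cdot\mathrm{OPT}\bigr).$$

#### 3.2.1. Selecting One Value

A *selector* receives losses $\ell_t(a)\in[0,\infty]$ for $a\in[d]$, not all infinite, and then chooses a value $a_t$. Given $\eta>0$, put $B=\ln(d+1)/\eta$. The selector draws independent offsets $\xi_a$ with density $f(z)=\eta(1+1/d)e^{-\eta z}$ on $[0,B)$. For every real $z$,

$$
f(z)\le\eta\bigl(\Pr[\xi_a>z]+1/d\bigr), \tag{2}
$$

with equality on $[0,B)$. Starting from $u_0\equiv0$ and $m_0=0$, it computes

$$
m_t=\min_a\,[u_{t-1}(a)+\ell_t(a)],\qquad
u_t(a)=\min\{u_{t-1}(a)+\ell_t(a),\ m_t+B\}. \tag{3}
$$

For $t\ge0$, it chooses the $a_t$ minimizing $v_t(a)=u_t(a)-\xi_a$. Ties have probability zero.

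**Lemma 1.** *Suppose the losses do not depend on the offsets. Let $I$ be a time interval on which some fixed value has total loss $L$. Then*
$$
\sum_{t\in I}\ell_t(a_t)\le L+3B,\qquad
\mathbb E\,\#\{t\in I:a_t\ne a_{t-1}\}\le2\eta(L+3B).
$$

*Proof:* Write $I=(t_0,t_1]$. We have $m_t\le u_t(a)\le m_t+B$, and $m_t$ and $u_t(a)$ are nondecreasing in $t$. Following the fixed value gives $m_{t_1}\le m_{t_0}+B+L$. Hence all $v_t(a)$ with $t_0\le t\le t_1$ lie in $J=[m_{t_0}-B,\,m_{t_1}+B]$, whose length is at most $L+3B$.

If $u_t(a)=m_t+B$, then $v_t(a)>m_t\ge\min v_t$, so $a$ is not chosen. Thus the first term in the minimum (3) applies to $a_t$, and

$$\ell_t(a_t)=v_t(a_t)-v_{t-1}(a_t)\le v_t(a_t)-v_{t-1}(a_{t-1}).$$

Summing proves the first bound.

For the second, let $\Phi_t^a=\min_{a'\ne a}v_t(a')$. It is nondecreasing in $t$ and independent of $\xi_a$. A switch to $a$ at time $t$ implies $\Phi_{t-1}^a<v_t(a)<\Phi_t^a$. Let $A_{a,t}(z)$ be the event $\Phi_{t-1}^a<z<\Phi_t^a$. By (2), the probability of this switch is at most

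$$
\eta\int_J\Bigl(\Pr[A_{a,t}(z),\ v_t(a)<z]+\tfrac1d\Pr[A_{a,t}(z)]\Bigr)\,dz .
$$

Fix $z$ and sum over $a$ and $t\in I$. For each $a$ the events $A_{a,t}(z)$ are disjoint, so the second terms sum to at most 1. The events in the first terms are all disjoint. Indeed, if they held for $(a,t)$ and $(a',t')$ with $a\ne a'$ and $t\le t'$, then $z<\Phi_t^a\le v_t(a')\le v_{t'}(a')<z$. The total is at most $2\eta|J|$. □

#### 3.2.2. Combining the Selectors

*Proof of Theorem 1:* Use the tree of Sec. 3.1 with $b=1$. For each cluster $C$ of level $j\ge1$ and each boundary assignment $\alpha$, keep an independent selector with $\eta_j=1/(2h2^j)$, so that $B_j=2h2^j\ln(d+1)$. Its losses and its *charge* $c_t(C,\alpha)$ are defined from the bottom up, using the gaps of $E_t$:

$$
\begin{aligned}
\ell_t(a)&=\gamma_C(\alpha,a)+c_t(C',(\alpha',a))+c_t(C'',(a,\alpha'')),\\
c_t(C,\alpha)&=\ell_t(a_t)+2^j\,\mathbf 1[a_t\ne a_{t-1}].
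\end{aligned}
$$

Charges at level 0 are zero. All charges are finite, because a value of gap zero exists and a selector never chooses an infinite loss.

Each pair $(C,\alpha)$ defines an assignment to the interior of $C$: give the midpoint the value $a_t$ and recurse. By induction, $c_t(C,\alpha)$ is at least the sum of the gaps of this assignment plus the number of its variables that change at time $t$. The algorithm outputs the assignment of the root.

*Cost.* Let $y$ be an optimal sequence, extended to be constant on dummy blocks. Let $M$ be its total movement and $\Gamma$ its total gap, so that $\mathrm{OPT}=n+M+\Gamma$. Fix the shift. Let $F_j$ be the expected sum, over all $t$ and all level-$j$ clusters $C$, of the charge of $C$ at the boundary values of $y^t$. Then $F_0=0$, and $F_h$ is the expected total charge of the root.

For each level-$j$ cluster, split time into maximal intervals on which $y$ is constant at its endpoints and midpoint. Let $k_j$ be the total number of these intervals, and let $\Gamma_j$ be the part of $\Gamma$ from level $j$. On each interval, apply Lemma 1 to the selector given by the boundary values of $y$, comparing with the midpoint value of $y$. The lemma applies after conditioning on the offsets at lower levels. Since $2\eta_j2^j=1/h$,

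$$F_j\le(1+1/h)\,(F_{j-1}+\Gamma_j+3B_jk_j).$$

There are $2^{h-j}$ clusters of level $j$. Averaged over the shift, each change in $y$ adds at most $2\cdot2^{1-j}$ intervals. Hence $\mathbb E[2^jk_j]\le4(n+M)$, and

$$\mathbb E F_h\le e\,\Gamma+24e\,h^2\ln(d+1)\,(n+M).$$

This proves the cost bound.

*Time.* The first model takes $O(d^3n)$ time. A later update changes one $\psi_i$, and the clusters containing $[i,i+1]$ form a path in the tree. We claim that every selector off this path keeps its state and has charge zero. Its gaps are unchanged and, as $\lambda=\infty$, lie in $\{0,\infty\}$. By induction on the level, its losses equal its gaps. The values of infinite gap already had $u_{t-1}(a)=m_{t-1}+B$, so (3) gives $u_t=u_{t-1}$. This proves the claim, and the selectors and cluster functions can be updated in $O(d^3h)$ time.

To update the output, descend along the path using the current boundary values. At the first selector that has switched, if there is one, rewrite the interior of its cluster and stop. At level $j$ this takes $O(2^j)$ time, and the charge of the root at this step is at least $2^j$. The bound on $\mathbb EF_h$ completes the proof. □

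### 3.3. Updating General Graphs

Treating each block as one variable in Theorem 1 gives ratio $O(b^2\log^2n\log d)$. One factor $b$ is lost because a change to a single boundary variable sends us to an unrelated selector. The next algorithm avoids this loss by carrying its history from one boundary assignment to the next.

**Theorem 2.** *For every graph $G$ of bandwidth $b$, with no restriction on running time, $\rho(G,d)=O(b\log^2n\log nd)$.*

*Proof:* A *request* to a cluster $C$ is a model together with boundary values, and an *answer* assigns the interior of $C$. A sequence $y$ of answers costs its movement plus its total gap $\Gamma(y)$ in $C$ and its descendants. For $C$ of level $j\ge1$, let $W_C=b2^j$, and let $M_C(y)$ be $b$ plus the movement of $y$ within the midpoint block of $C$.

We construct an online algorithm $A_C$ whose expected cost, for any sequence of requests and any answers $y$ to them, is at most

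$$
(1+1/h)^{2j}\Bigl(\Gamma(y)+\kappa\sum_{D}W_DM_D(y)\Bigr),\qquad \kappa=O(h\log nd). \tag{4}
$$

Here $D$ ranges over $C$ and its descendants of positive level. Level 0 is trivial. Suppose the algorithms for the children are given, and put $W=W_C$ and $\eta=1/(hW)$.

*Experts.* A *history* $\sigma$ is a finite sequence of pairs (request, midpoint value). It induces a sequence of requests to each child. Let $c(\sigma)$ be the sum of its gaps at $C$ and the expected costs of $A_{C'}$ and $A_{C''}$ on these sequences. Extending $\sigma$ cannot decrease $c(\sigma)$.

An *expert* is a list $\tau=((a_1,k_1),\dots,(a_p,k_p))$ of midpoint values $a_i$ and integers $k_i\ge0$. It keeps a history $\sigma$ and works in segments. Let $\sigma_i$ denote its history at the start of segment $i$, with $\sigma_1$ empty. In segment $i$ it handles a request $r$ as follows.

- If appending $(r,a_i)$ leaves $c(\sigma)<c(\sigma_i)+k_i+1$, it appends this pair. It answers with $a_i$ and the latest answers of the children's algorithms run on $\sigma$.
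- Otherwise it cuts $\sigma$ back to the shortest prefix $\sigma_{i+1}$ that extends $\sigma_i$ and has $c(\sigma_{i+1})\ge c(\sigma_i)+k_i$. It then retries $r$ in segment $i+1$. If that prefix or segment does not exist, the expert dies.

The children's random bits are fixed once. Define $\ell_t(\tau)$ as the increase in $c$ caused by the pair appended at time $t$, plus $W$ if the segment changed. Set $\ell_t(\tau)=\infty$ for a dead expert. These losses are deterministic, and they bound the expert's expected cost at each step.

*A good expert.* Fix $y$ with $\Gamma(y)<\infty$, and write $M=M_C(y)$. We choose the list inductively. If segment $i$ begins at time $t_i$, let $a_i$ be the midpoint value of $y$ at that time. Let $[t_i,t_i']$ be the longest interval starting there on which $y$ keeps this value. Let $k_i$ be the integer part of the increase in $c$ when the requests of this interval, paired with $a_i$, are appended to $\sigma_i$.

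Segment $i$ then lasts at least through $t_i'$, and the cut retains no request after $t_i'$. Therefore $p\le M$ and $\sum_i\|a_i-a_{i-1}\|\le M$, where $a_0$ is an arbitrary fixed value. Apply the cutting rule to the last segment as well, and put $c^*=c(\sigma_{p+1})$. Then

$$\sum_ik_i\le c^*,\qquad \sum_t\ell_t(\tau)\le\sum_i(k_i+1+W)\le c^*+2WM. \tag{5}$$

Every pair in $\sigma_{p+1}$ uses the midpoint value that $y$ has at the corresponding time. Restricting $y$ to those times increases neither movement nor gaps. By induction, $c^*$ is at most the expression (4) with $j-1$ in place of $j$ and the term $D=C$ omitted.

*Combining the experts.* Put $\theta=\eta/(12dh)$ and

$$\pi(\tau)=\prod_{i=1}^p\theta^{\,1+\|a_i-a_{i-1}\|}\,e^{-\eta k_i/h}.$$

Summing one factor over $(a_i,k_i)$ gives at most $\theta(1+d\theta)^b(2h/\eta)\le1/2$. Hence $\sum_\tau\pi(\tau)\le1$.

Give $\tau$ the weight $\pi(\tau)\exp(-\eta\sum_{t'\le t}\ell_{t'}(\tau))$ at time $t$. Let $Z_t$ be the total weight and $\mu_t$ the normalized distribution. We have $Z_t>0$, since answers of gap zero always exist and yield a good expert.

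The algorithm $A_C$ starts with an expert drawn from $\mu_0$. Following [12], at time $t$ it keeps its expert $\tau$ with probability $e^{-\eta\ell_t(\tau)}$, and otherwise redraws from $\mu_t$. By induction its expert has distribution $\mu_t$. It redraws with probability $1-Z_t/Z_{t-1}\le\ln(Z_{t-1}/Z_t)$, at an extra cost of at most $W$. Jensen's inequality gives $\eta\,\mathbb E_{\mu_t}\ell_t\le\ln(Z_{t-1}/Z_t)$.

The expected total cost is thus at most $(W+1/\eta)\ln(1/Z_T)$. Bounding $Z_T$ below by the weight of the good expert and using (5), this is at most

$$
(1+1/h)\Bigl((1+1/h)\,c^*+2WM+2hWM\ln(1/\theta)\Bigr).
$$

Since $W\le b2^h\le8n$, we have $\ln(1/\theta)=O(\log nd)$. This proves (4).

Finally, apply (4) at the root to an optimal sequence $y$, constant on dummy blocks, with total movement $M_y$. Averaged over the shift, each level contributes at most $b^22^h+2bM_y\le8b(n+M_y)$ to $\sum_DW_DM_D(y)$. The expected cost is therefore $O(\kappa hb)\cdot\mathrm{OPT}$. □

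## 4. LIMITS ON COMPETITIVE UPDATES

We construct random inputs and bound the expected cost of every deterministic algorithm on them. This also bounds randomized algorithms, by averaging over their random bits.

Our models are satisfiable systems of constraints on vertices and edges. A violated constraint has energy 1 if $\lambda=\infty$, and $2n/\lambda$ otherwise. Replacing a violating answer by a satisfying one adds at most $2n$ movement, so we may assume that all answers satisfy the constraints. To pass from one system to another by single-factor updates, we first remove the obsolete constraints and then add the new ones. The offline player moves between these two phases. When we regard the value of a variable as a tuple of bits, any unused values are forbidden.

In Secs. 4.1 and 4.2, $S$ is a breadth-first tree of a ball of radius $R$ attaining the local density. It has $\beta R$ edges and depth at most $R$. We describe a game on $S$ that costs the offline player $O(\beta R)$, including the cost of setting all variables of $S$. Repeating the game independently makes the term $n$ in (1), or any other additive constant, negligible. A *wire* is a path in $S$ with one bit reserved at each vertex, these bits being constrained to be equal.

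### 4.1. Trees and Graphs of Bounded Degree

**Theorem 3.** *For every $\varepsilon\in(0,1)$ and $\Delta$ there is a constant $c$ with the following properties.*

*(a) If $G$ has maximum degree at most $\Delta$ and $d\ge(2\beta)^c$, then $\rho(G,d)\ge\beta^{1-\varepsilon}/c$.*

*(b) If $G$ is a complete binary tree and $d\ge c$, then every randomized algorithm has expected cost at least $n^{2-\varepsilon}/c$ on some input with $T\le cn$ and $\mathrm{OPT}\le cn$.*

*Proof:* Choose a large power of two $q$ with $q^\varepsilon\ge20$, and put $k=q/2$. By the Gilbert–Varshamov bound there is a binary linear code of length $q$, dimension $k$ and distance at least $q/10$. Order its coordinates so that the first $k$ determine the codeword.

*The circuit.* For (a), choose $P=q^H$ with $P\le\beta<qP$. If $H=0$ the claim follows from $\rho\ge1$, so assume $H\ge1$. An Euler tour of $S$ makes $2\beta R$ visits, at most $\Delta$ to each vertex. Take $P$ consecutive stretches of $W=\lfloor2\beta R/P\rfloor$ visits, so that $PW\ge\beta R$. Reserve a bit for each visit, and constrain the bits of each stretch to be equal.

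Make the stretches, in order, the leaves of a complete $q$-ary tree of height $H$, whose internal nodes we call *gates*. Locate each node at the first visit in its range of the tour. Give each non-root node a wire from its location to that of its parent, and give the root one output bit. The wire of a leaf equals the bits of its stretch. The wire of a gate is its *output*, and the wires of its children are its *inputs*.

The input wires of a gate use only vertices visited within its range. A vertex therefore carries at most $\Delta(qH+1)+1$ bits, and $d\ge(2\beta)^c$ suffices.

A gate *with index* $i\in[k]$ requires that its inputs form a codeword and that its output equal its $i$th input. This is a constraint on a single variable. All gates of height $j$ share an index $i_j$.

*The game.* Draw $z:[q]^H\to\{0,1\}$ uniformly from the $H$-fold tensor power of the code. Every axis-parallel line of $z$ is a codeword, and its entries on $[k]^H$ are independent uniform bits. Enumerate $(i_H,\dots,i_1)\in[k]^H$ as a counter, with $i_H$ varying fastest and $i_1$ slowest. For each tuple:

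1. Remove the constraint on the root's output, and the constraints of the gates whose index changes.
2. Install those gates with their new indices.
3. Require the root's output to equal $z(i_H,\dots,i_1)$.

*Offline cost.* Give the node of height $j$ with address $(p_H,\dots,p_{j+1})$ the value $z(p_H,\dots,p_{j+1},i_j,\dots,i_1)$. This satisfies all the constraints, and the leaves never change. The tuple $(i_j,\dots,i_1)$ takes $k^j$ successive values, so the number of wire changes is at most $\sum_{j\ge1}q^{H-j}k^j\le P$. Each costs at most $2R+1$, for a total of $O(\beta R)$. The same count shows that the game has $O(P)$ updates.

*Online cost.* The answer after step 2 is independent of the bit revealed in step 3, so its root output is wrong with probability $1/2$. If two configurations satisfy the same gates and disagree on a gate's output, they disagree on at least $q/10$ of its inputs. Correcting the root's output thus changes at least $(q/10)^H$ stretches, and hence at least $(q/10)^HW/\Delta$ variables. The expected cost of the game is at least

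$$
\frac12\,k^H\Bigl(\frac q{10}\Bigr)^H\frac W\Delta=\Bigl(\frac q{20}\Bigr)^H\frac{PW}{2\Delta}\ \ge\ P^{1-\varepsilon}\,\frac{\beta R}{2\Delta}.
$$

This proves (a).

For (b), let $P=q^H$ be the largest power of $q$ not exceeding the number of leaves of $G$. Locate the nodes of the circuit at depths $0,\log_2q,\dots,H\log_2q$, and run the wires along the tree. Each leaf of the circuit is now a single bit, each vertex carries at most $q+1$ bits, and wires have constant length. One game has $O(n)$ updates and offline cost $O(n)$. The online cost is at least $P^{2-\varepsilon}/2$ in expectation, and $P\ge n/(2q)$. □

### 4.2. Arbitrary Graphs with a Constant Number of States

With few states, a vertex cannot carry many wires at once. We instead present the checks of a code one at a time.

**Theorem 4.** *For every graph $G$ and every $d\ge128$, $\rho(G,d)=\Omega(\beta^{1/3})$.*

*Proof:* We may assume that $\beta$ is large. Choose a multiple $P$ of 6 in $[\beta^{1/3}/2,\beta^{1/3}]$. By Gallager's theorem [16], there is a binary linear code of length $P$ and distance at least $\delta P$, defined by $P/2$ parity checks on six coordinates each. Here $\delta>0$ is an absolute constant, and every coordinate occurs in a check. Draw a uniform codeword $z$. The dimension is at least $P/2$, so we may order the coordinates to make $z_1,\dots,z_{P/2}$ independent uniform bits.

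Put $W=\lfloor\beta R/(2P)\rfloor$. We cut $P$ disjoint *pieces* from $S$. Take a deepest vertex with at least $W$ edges below it, called the *anchor*. Each of its child subtrees has at most $W$ vertices, so some of them together have between $W$ and $2W$ vertices. Remove these as a piece and repeat. There are enough edges for $P$ repetitions.

Each variable holds one storage bit and six wire bits. To *test* a parity equation on at most six pieces, run a separate wire from each anchor to the root of $S$, and impose the equation there. Using equality constraints along tree edges, also require all storage bits of each tested piece to equal its wire.

The game has $P/2$ stages, each consisting of $P$ *sweeps*. A sweep in stage $i$ tests, in turn, every check of the code and the equation that piece $i$ equals $z_i$. The offline player stores $z$ in the pieces and pays $O(R)$ per test. Its cost is $O(\beta R+P^3R)=O(\beta R)$.

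Say that a piece *flips* when a test finds it holding a different bit than at its previous test. Each flip accounts for at least $W$ changes, and no change is counted twice. During a sweep of stage $i$ without flips, the pieces hold a codeword whose $i$th coordinate is $z_i$.

Condition on the game through stage $i-1$. If every sweep of that stage had a flip, there were at least $P$ flips. Otherwise the pieces held some codeword during that stage, and with probability $1/2$ its $i$th coordinate differs from $z_i$. In that case, either every sweep of stage $i$ has a flip, or the pieces reach a different codeword, which takes at least $\delta P$ flips. Each pair of consecutive stages thus has at least $\delta P/2$ flips in expectation. The online cost is $\Omega(P^2W)=\Omega(P\beta R)$. □

Together with Theorem 2 and Feige's bound, these results give the following classification.

**Corollary 1.** *For fixed $d\ge128$, a class of graphs has $\rho(G,d)\le(\log n)^{O(1)}$ if and only if it has bandwidth $(\log n)^{O(1)}$. For fixed $\varepsilon$ and maximum degree, and $(4b)^c\le d\le n^{O(1)}$ with $c$ as in Theorem 3, every graph satisfies*
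$$\Omega(b^{1-\varepsilon}/\log^4n)\le\rho(G,d)\le O(b\log^3n).$$

For constant $d$, our bounds on a general graph leave the exponent of $b$ between $1/3$ and $1$.

### 4.3. Chains

The next proof adapts the recursive random race of [13], including its device of letting the algorithm quit at a price. We race many branches instead of two, which yields the factor $\log d$, and we realize the race inside a chain.

**Theorem 5.** *If $G$ is a path and $\log^2n\le d\le n$, then $\rho(G,d)=\Omega\bigl((\log n/\log\log n)^2\log d\bigr)$.*

*Proof:* Consider a changing rooted tree of depth at most $n$, with at most $d-1$ leaves at any time. Give each new node a label in $\{1,\dots,d-1\}$ that no other current node of its depth has. Represent a leaf by the labels on the path to it, excluding the root, padded with zeros to length $n$.

These strings are exactly the solutions of a chain system. At each pair of consecutive depths, allow the pairs (parent, child), (leaf, 0) and (0, 0), and restrict the first variable accordingly. An algorithm must therefore occupy a leaf. Following a leaf as it grows by $\ell$ edges costs $\ell$. Moving between two branches of length at least $\ell$ that leave a common node costs at least $\ell$.

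Fix $K\ge2$. We use the standard estimate that the minimum $X$ of $K$ independent $\mathrm{Binomial}(2a,1/2)$ variables satisfies

$$a-\mathbb EX\ge c_0\min\{a,\sqrt{a\ln K}\} \tag{6}$$

for an absolute constant $c_0\in(0,1]$. Put $r_0=1$ and

$$r_{j+1}=r_j+\frac{c_0}{18}\min\{r_j,\sqrt{r_j\ln K}\}.$$

We define integers $L_j$ and, for each multiple $\ell$ of $L_j$, a random process called a *$j$-run of length $\ell$*. It starts from one leaf and ends with one leaf $\ell$ levels deeper. It never goes deeper than that, and it has at most $1+j(K-1)$ leaves at any time. We show that *every online algorithm pays at least $r_j\ell$ in expectation on the run, even if it may quit at any time for a price of $2r_j\ell$.*

A 0-run extends the leaf by $\ell$ edges, and $L_0=1$. For the induction, put $r=r_j$ and $a=\lceil2r\rceil\le3r$. Let $Q$ be least with $2^Q\ge12r/c_0$, and set $L_{j+1}=3a2^QL_j$. Write $\ell=3aU$ with $U=2^Qu$, where $u$ is a multiple of $L_j$. A $(j+1)$-run has four steps, with all random choices independent.

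1. Fork the leaf into $K$ branches of length $au$.
2. For $i=0,\dots,Q-1$, perform $a$ *rounds*. Each round extends every branch in turn by a $j$-run of length $2^iu$. The branches now have length $aU$.
3. Perform $2a$ rounds. Each extends every branch in turn, with probability $1/2$, by a $j$-run of length $U$.
4. Delete all branches except a shortest one, which received $X$ extensions in step 3. Perform $2a-X$ rounds, each extending it by a $j$-run of length $U$.

The depth and leaf bounds are immediate. If a round uses runs of length $\ell'$, define its *value* to be $r\ell'$ in steps 2 and 4, and $r\ell'/2$ in step 3. At the start of the round every branch has length at least $a\ell'$, so changing branches costs at least $2r\ell'$.

Charge the algorithm for its movement in the round until it first changes branch or quits, and charge $2r\ell'$ for that event. Apply the induction hypothesis to the branch it occupies at the start of the round. Conditional on the past, the expected charge is at least the value of the round.

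After the algorithm quits, charge it the value of each later round. The values sum to at most $4arU$, so these charges and the one for quitting total at most $(4a+2)rU\le2r_{j+1}\ell$. The charges therefore never exceed the true cost. The expected cost is at least the expected sum of the values, which is

$$
ra(U-u)+raU+rU(2a-\mathbb EX)=\ell\Bigl(r+\frac{r(a-\mathbb EX)}{3a}-\frac{r}{3\cdot2^Q}\Bigr).
$$

Let $g=\min\{r,\sqrt{r\ln K}\}\ge1/2$. By (6), the middle term in parentheses is at least $c_0g/9$. The subtracted term is at most $c_0/36\le c_0g/18$. The expected cost is at least $r_{j+1}\ell$, completing the induction.

Now take $n$ large, $H=\lfloor c_1\log n/\log\log n\rfloor$ and $K=\lfloor(d-1)/H\rfloor$. An $H$-run has at most $d-1$ leaves, and $\ln K=\Theta(\log d)$. The sequence $r_j$ reaches $\ln K$ within $O(\log\log n)$ steps, after which $\sqrt{r_j}$ grows by $\Theta(\sqrt{\ln K})$ per step. Hence $r_H=\Theta(H^2\log d)$. Since $L_{j+1}=O(r_j^2)L_j$, we have $L_H\le(\log n)^{O(H)}\le n$ for a small enough constant $c_1$.

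Play an $H$-run whose length is a multiple of $L_H$ in $[n/2,n]$. The online cost is at least $r_Hn/2$ in expectation. The offline player always occupies the leaf that is an ancestor of the final leaf, and changes each variable at most once. Thus $\mathrm{OPT}\le2n$. □

## 5. APPLICATIONS TO COMPUTATIONAL BIOLOGY

The two applications studied in [1] fall on different sides of our classification. The statements below are worst-case consequences of the theorems; we report no experiments.

### 5.1. Sequence Analysis with Hidden Markov Models

An HMM for CpG islands is a chain with a constant number of states, and substituting one nucleotide updates one factor. Suppose a fixed series of $T$ substitutions admits optimal annotations that together relabel $M$ positions. By Theorem 1, we can maintain an optimal annotation online in expected total time $O(T\log n+(n+M)\log^2n)$.

With finite $\lambda$, the same selection rule trades likelihood against stability, to within a factor $O(\log^2n)$ of the best trade in hindsight. This is relevant when a borderline island would otherwise vanish and return repeatedly. The fast update time is proved only for $\lambda=\infty$.

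### 5.2. Protein Structure Analysis with Factor Graphs

Take the cubic grid on $n$ vertices as an idealized contact graph of a compact protein. Its bandwidth and local density are both $\Theta(n^{2/3})$. Theorem 4 gives ratio $\Omega(n^{2/9})$ with 128 states per residue. For a large enough polynomial number of states, the ratio lies between $\Omega(n^{2/3-\varepsilon})$ and $O(n^{2/3}\log^3n)$.

These lower bounds hold even when inference is free, and they use only the contacts in a breadth-first tree. A polylogarithmic guarantee for sidechain packing on such graphs must therefore rely on properties of the energies or of the updates.
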